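\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Answering Queries across Analysts with Joint Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the setting in which many analysts query one database of $n$ rows, and the answers must protect both the rows and the analysts' queries. This setting was introduced by Dwork, Naor and Vadhan \cite{DNV12}, whose mechanism has error $\tO(n^{-1/4})$, whereas $\tO(n^{-1/2})$ is possible when only the rows are protected. Hsu, Roth and Ullman \cite{HRU13} recovered $\tO(n^{-1/2})$ for protecting a single query in an offline batch of linear queries. They asked whether the same error is possible for non-linear queries, for online queries, or when an analyst's whole query set is protected. We treat the analysts as data owners who learn a shared model and personalize it, as in \cite{HJL+23}. We give algorithms with error $\tO(n^{-1/2})$ for offline low-sensitivity queries and for any fixed online sequence of linear queries. For whole query sets we prove a lower bound of $\Omega(n^{-5/12})$. The same construction shows that the exponent $1/4$ is optimal under the definition of \cite{DNV12}.
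\end{abstract}

\section{Introduction}

A sensitive database is often queried by parties who do not trust each other, such as competing firms studying the same medical records. Their questions can be as sensitive as the records. To answer a very large number of queries with differential privacy, a mechanism has to coordinate its answers \cite{DNV12}. The answers given to one analyst may then reveal what another has asked.

Without protection for the analysts, a very large number of linear queries can be answered with error $\tO(n^{-1/2})$ \cite{HR10}, and this dependence on $n$ is optimal \cite{DN03}. The first mechanism that also protects analysts has error $\tO(n^{-1/4})$ \cite{DNV12}, and it was left open whether the loss is necessary. Hsu, Roth and Ullman \cite{HRU13} removed the loss in one case: the queries are linear, they are submitted offline, and a single query is protected. They left open whether any of these three restrictions can be lifted at error $\tO(n^{-1/2})$.

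Our starting point is the work of Huang, Jiang, Liu, Mahdian, Mao and Mirrokni \cite{HJL+23} on learning across data owners with joint differential privacy (joint-DP). They split a model into shared and personalized parameters, and protect the owners' records only in the shared part. They then ask when collaboration beats learning separately. We view an analyst as an owner and her queries as her records. The shared part is a synopsis of the database, and the personalized part is a correction to her own answers. Corrections cost nothing in analyst privacy, but each one uses some of the privacy budget of the database. The problem is therefore to learn a shared part that leaves few corrections, or to show that none exists.

\subsection{Our Contributions}

\paragraph{Problem setting.}
A database is a tuple $D\in\X^n$ over a finite universe $\X$. A \emph{linear} query is a function $q:\X\to[-1,1]$, with value $q(D)=\frac1n\sum_i q(D_i)$. More generally, a query $q:\X^n\to\R$ has \emph{sensitivity} $\Delta$ if replacing one row changes its value by at most $\Delta$. There are $m$ analysts, who together submit queries $q_1,\dots,q_k$. Each analyst receives only the answers to her own queries.

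An \emph{offline} mechanism sees all queries at once. An \emph{online} mechanism must answer $q_t$ before seeing $q_{t+1}$. As in \cite{HRU13}, the online sequence is arbitrary but fixed in advance. A mechanism has \emph{error} $\alpha$ if, on every input, all its answers are within $\alpha$ of the truth with probability at least $1-\beta$. The notation $\tO$ hides powers of $\log(nk|\X|/(\eps\delta\beta))$. In informal statements the privacy parameter $\eps$ is a constant.

\paragraph{Query-Level and Analyst-Level Joint Differential Privacy.}
We always require all answers together to be differentially private in the rows. \emph{Query-level} joint-DP additionally hides one query from the coalition of all other analysts. \emph{Analyst-level} joint-DP hides all queries of one analyst from that coalition. In \cite{HRU13} these are called one-query-to-many-analyst and one-analyst-to-many-analyst privacy. The notion of \cite{DNV12}, \emph{many-to-one} privacy, hides the queries of all other analysts from any single analyst.

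\paragraph{Our Theoretical Results.}
At the query level, the two questions of \cite{HRU13} have positive answers.

\begin{theorem}[Query-level joint-DP, Informal]\label{thm:inf-upper}
There are data-private mechanisms with query-level joint-DP and error $\tO(n^{-1/2})$ for offline queries of sensitivity $1/n$, and for online linear queries.
\end{theorem}

The previous bounds were $\tO(n^{-1/10})$ for low-sensitivity queries and $\tO(n^{-2/5})$ for online linear queries, both obtained by online mechanisms \cite{HRU13}. At the analyst level the answer is negative.

\begin{theorem}[Protecting whole query sets, Informal]\label{thm:inf-lower}
Consider data-private offline mechanisms for linear queries, where $|\X|$ and $k$ are polynomial in $n$. Analyst-level joint-DP and many-to-one privacy require error
\[
\Omega\Big(\min\Big\{\frac{m^{1/4}}{\sqrt n},\ n^{-5/12}\Big\}\Big)
\qquad\text{and}\qquad
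\Omega\Big(\min\Big\{\frac{m^{1/4}}{\sqrt n},\ n^{-1/4}\Big\}\Big),
\]
respectively.
\end{theorem}

Serving each analyst separately gives error $\tO(m^{1/4}/\sqrt n)$. So, up to logarithmic factors, the first bound is tight for $m\le n^{1/3}$. Together with \cite{DNV12}, the second is tight for every $m$. The formal statements are Theorems~\ref{thm:boost}, \ref{thm:online} and~\ref{thm:lower}.

\subsection{Related Work}

The closest papers are \cite{DNV12,HRU13}. Besides the bounds above, \cite{HRU13} obtains error $\tO(n^{-1/3})$ at the analyst level. These are the best bounds we know of, and we know of no earlier lower bound showing that analyst privacy increases the error. The mechanisms of \cite{HRU13} already publish a synopsis and repair the remaining answers individually. What is new in our algorithms is how the synopsis is learned.

Joint-DP was defined in \cite{KPRU14}, and the billboard model comes from \cite{HHR+14}. Shared and personalized parameters were studied for linear regression in \cite{JRS+21} and for convex optimization in \cite{HJL+23}. The latter distinguishes an owner from the smaller units of data she holds, which is the distinction between analysts and queries here. We use its viewpoint, but none of its theorems.

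Our offline algorithm modifies boosting for queries \cite{DRV10}. It removes the normalization of the weights and uses the exponential mechanism \cite{MT07,KLN+08} as the base learner. Our online algorithm uses the distinction between easy and hard queries \cite{RR10,HR10} and binary-tree counters \cite{DNPR10,CSS11}. Our composition lemma is a version of the sparse vector analysis in \cite{HR10} and of target charging \cite{CL23}.

Our lower bound is a fingerprinting argument \cite{BUV14,DSS+15}. Such arguments have been applied to joint-DP multitask learning in \cite{ABS+24}, and combined with exponential tilts for query release in \cite{LT25}. Here one fingerprint is tested against two privacy constraints, one on the rows and one on the analysts.

\section{Preliminaries}

The number of query slots and the owner of each slot are public. An unused slot holds a constant query.

\begin{definition}[Indistinguishability and data privacy]
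Random variables $Y,Y'$ are $(\eps,\delta)$-indistinguishable if $\Pr[Y\in E]\le e^\eps\Pr[Y'\in E]+\delta$ for all events $E$, and the same holds with $Y,Y'$ exchanged. A mechanism is $(\eps,\delta)$-\emph{data-private} if, for any queries, replacing one row of $D$ gives indistinguishable answer vectors.
\end{definition}

\begin{definition}[Privacy for analysts]
Each condition below must hold for every database and all queries, with parameters $(\eps,\delta)$.
\begin{itemize}
\item \emph{Query-level joint-DP:} if one query is replaced, the answers to all other queries are jointly indistinguishable.
\item \emph{Analyst-level joint-DP:} if all queries of analyst $j$ are replaced, the answers to all other analysts are jointly indistinguishable.
\item \emph{Many-to-one privacy:} if the queries of all analysts other than $j$ are replaced, the answers to analyst $j$ are jointly indistinguishable.
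\end{itemize}
\end{definition}

\paragraph{Notation and tools.}
For the algorithms, let $0<\eps\le1$ and $0<\delta,\beta\le1/2$, and put
\[
\Lambda=\big\lceil K_0\ln\big(2nk|\X|/(\eps\delta\beta)\big)\big\rceil
\]
for a sufficiently large absolute constant $K_0$. In particular, $\Lambda$ exceeds any absolute constant that we need it to exceed. The Laplace variable $\Lap(s)$ has magnitude above $s\Lambda$ with probability $e^{-\Lambda}$. For a sum $Z$ of independent Bernoulli variables with mean $\nu$, we use the Chernoff bounds
\begin{equation}\label{eq:chernoff}
\Pr[Z>2\nu+\kappa]\le e^{-\kappa},\qquad
\Pr[Z<\nu/2-\kappa]\le e^{-\kappa},\qquad
\Pr[Z<\nu/2]\le e^{-\nu/8}.
\end{equation}
The next lemma is proved in Appendix~\ref{app:charge}.

\begin{lemma}[Composition over charged steps]\label{lem:charge}
A finite transcript is generated step by step, under one of two inputs. Suppose that, for every history, the two conditional laws of the next output have density ratio in $[e^{-\eps_0},e^{\eps_0}]$. Call a step \emph{charged} if these laws differ and its output is not the symbol $\bot$. Suppose that under each input, with probability at least $1-\delta/2$, at most $U$ steps are charged. If $U\ge\Lambda$ and $160\eps_0^2U\Lambda\le\eps^2$, then the two transcripts are $(\eps,\delta)$-indistinguishable.
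\end{lemma}

\section{$(\eps,\delta)$ Joint-DP Algorithms}

Both algorithms publish their shared parameters on a billboard. Everything specific to a query is computed from the billboard, the database, that query and its own random bits. Both make only $\tO(n)$ charged accesses to the database.

\subsection{Low-Sensitivity Queries by Boosting}

\noindent\textbf{Boosting with Personalized Weights.}
The shared parameters of Algorithm~\ref{alg:boost} are synthetic databases $Y_1,\dots,Y_R$. Each query keeps a personal sampling probability, which rises when the latest synthetic database answers it badly. These probabilities are not normalized, so one query affects another only through the billboard.

\begin{algorithm}[h]
\caption{$\A_{\mathsf{Boost}}$: Offline low-sensitivity queries}\label{alg:boost}
\begin{algorithmic}[1]
\STATE $R\leftarrow10\Lambda+1$, \ $\alpha\leftarrow\Delta\sqrt n\,\Lambda^4/\eps^{3/2}$, \ $p_{t,1}\leftarrow1/(2k)$ for all $t\in[k]$
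\FOR{$r=1,\dots,R$}
\STATE Put each $t$ in $S_r$ independently with probability $p_{t,r}$
\STATE For $t\in S_r$, draw $b_{t,r}\leftarrow q_t(D)+\Lap(\alpha/\Lambda)$
\STATE Let $v_r(Y)=|\{t\in S_r:|q_t(Y)-b_{t,r}|>\alpha\}|$
\STATE Publish $Y_r\in\X^n$, drawn with probability proportional to $\exp(-\eps v_r(Y)/(2R))$
\STATE For all $t$, let $\theta_{t,r}\leftarrow\clip_{[0,1]}\big(|q_t(Y_r)-q_t(D)|/\alpha-2\big)$ and $p_{t,r+1}\leftarrow\min\{\frac12,\ p_{t,r}e^{3\theta_{t,r}-1}\}$
\ENDFOR
\STATE Answer $q_t$ with its first $b_{t,r}$ if it has one, and otherwise with the median of $q_t(Y_1),\dots,q_t(Y_R)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Low-Sensitivity Queries]\label{thm:boost}
For queries of sensitivity $\Delta$, $\A_{\mathsf{Boost}}$ is $(\eps,\delta)$-data-private and satisfies query-level $(\eps,0)$ joint-DP. Its error is at most $3\Delta\sqrt n\,\Lambda^4/\eps^{3/2}$.
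\end{theorem}

\begin{lemma}\label{lem:boost}
Let $M=32Rn\Lambda/\eps$. With probability at least $1-\min\{\beta,\delta/2\}$, we have $|S_r|\le25M$ for all $r$, and all answers have error at most $3\alpha$.
\end{lemma}

\begin{proof}
Let $F_Y=\{t:|q_t(Y)-q_t(D)|>2\alpha\}$ and $P_r=\sum_tp_{t,r}$. Fix a round $r$ and the history before it. There are at most $e^{n\Lambda}$ databases $Y$. By \eqref{eq:chernoff}, except with probability $e^{n\Lambda-M/8}\le e^{-\Lambda}$, every $Y$ with $\sum_{t\in F_Y}p_{t,r}\ge M$ has $|S_r\cap F_Y|\ge M/2$.

Except with probability $ke^{-\Lambda}$, all Laplace variables of the round have magnitude at most $\alpha$. Then $v_r(D)=0$, and $v_r(Y)\ge|S_r\cap F_Y|$ for every $Y$. As $v_r(D)=0$, the probability of drawing $Y_r$ with $v_r(Y_r)\ge M/2$ is at most $e^{n\Lambda-\eps M/(4R)}\le e^{-\Lambda}$.

Outside these events, $\sum_{t\in F_{Y_r}}p_{t,r}<M$. Since $\theta_{t,r}=0$ for $t\notin F_{Y_r}$,
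\[
P_{r+1}\le P_r/e+e^2M.
\]
By induction $P_r\le12M$. By \eqref{eq:chernoff}, $|S_r|\le2P_r+\Lambda\le25M$ except with probability $e^{-\Lambda}$.

A query that is ever sampled has error at most $\alpha$. For a fixed $t$, the probability that $p_{t,r}=1/2$ in at least $2\Lambda$ rounds and yet $t$ is never sampled is at most $4^{-\Lambda}$. Exclude this event, and let $t$ be never sampled. Then the cap in line 7 takes effect at most $2\Lambda$ times. Each time it reduces $\ln p_{t,r+1}$ by at most $2$. Hence
\[
3\sum_r\theta_{t,r}-R-4\Lambda\le\ln\frac{p_{t,R+1}}{p_{t,1}}\le\ln k\le\Lambda,
\]
so $\sum_r\theta_{t,r}<R/2$. In more than half of the rounds $|q_t(Y_r)-q_t(D)|<3\alpha$, and the median has the same accuracy. The total failure probability is $O(kRe^{-\Lambda})\le\min\{\beta,\delta/2\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boost}]
Accuracy follows from Lemma~\ref{lem:boost}.

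\emph{Joint-DP.} Replace $q_\tau$. Implement line 3 with independent uniform variables, and fix these and the Laplace variables for all $(t,r)$. Then $p_{t,r}$, $b_{t,r}$ and the membership of $t$ in $S_r$ are functions of $q_t$, $D$ and $Y_1,\dots,Y_{r-1}$. Given the same $Y_1,\dots,Y_{r-1}$, the two versions of $v_r$ therefore differ by at most $1$ everywhere. The conditional probability of each value of $Y_r$ changes by a factor of at most $e^{\eps/R}$. Thus the two billboards are $(\eps,0)$-indistinguishable. The answers to $q_t$ for $t\ne\tau$ are the same function of the billboard under both inputs. Averaging over the fixed variables preserves the guarantee.

\emph{Data privacy.} Consider the transcript that contains each $Y_r$ and, for each $(t,r)$, either $b_{t,r}$ or $\bot$ if $t\notin S_r$. It determines the answers. Given the history, the law of $Y_r$ does not depend on $D$.

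Replacing a row changes each $\theta_{t,r}$ by at most $\Delta/\alpha$, and so changes $\ln p_{t,r}$ by at most $3R\Delta/\alpha$. Since $p_{t,r}\le1/2$, it changes $\ln(1-p_{t,r})$ by no more. The Laplace log-density changes by at most $\Lambda\Delta/\alpha$. Apply Lemma~\ref{lem:charge} with $\eps_0=(3R+\Lambda)\Delta/\alpha$ and $U=25RM$. Its condition holds because
\[
\eps_0^2U\Lambda=O\big(\Delta^2n\Lambda^6/(\alpha^2\eps)\big)=O(\eps^2/\Lambda^2).\qedhere
\]
\end{proof}

\subsection{Online Linear Queries by a Growing Synopsis}

An online mechanism may have to change its synopsis about $n$ times. Drawing a new synthetic database each time would expose the earlier queries repeatedly. We instead keep one weighted set of points and arrange that only $\tO(n)$ points ever enter it.

\medskip\noindent\textbf{Parameters.} Set
\[
\alpha=\frac{\Lambda^4}{\eps\sqrt n},\qquad
\eta=\frac{\eps^2\alpha}{\Lambda^9},\qquad
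T=\Big\lceil\frac{\Lambda}{\eta\alpha}\Big\rceil,\qquad
N=100T\Lambda^2,\qquad
B^*=100\Lambda N,
\]
and $\ell^*=\lceil\log_2(1000\Lambda|\X|)\rceil\le\Lambda/2$. If $\alpha>1$ we answer every query with $0$, so assume $\alpha\le1$. Then
\begin{equation}\label{eq:params}
T\le2n\Lambda^2,\qquad \eta^2T\le2\eps^2/\Lambda^8\le1/64.
\end{equation}

\noindent\textbf{Seeds and Weights.}
For each level $\ell\in[\ell^*]$, draw $N2^\ell$ \emph{seeds} at independent uniform locations in $\X$. Seed $i$ has location $x_i$ and level $\ell_i$. The algorithm keeps a secret score $u_t:\X\to\R$. A seed opens at the end of some round $o_i$, when its score is near $\ell_i$. It closes for good at the end of a round $r_i$, when its score is near $\ell_i+3$. Either time may be infinite. Its weight in round $t$ is
\[
z_{i,t}=\big(u_{t-1}(x_i)-u_{o_i}(x_i)\big)\cdot\mathbf 1[o_i<t\le r_i],
\]
read as zero if the seed has not opened. We set $z_{i,0}=0$.

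Weights are published with a binary tree. At the start of round $t$, consider every seed that has opened, including those that have closed. For each dyadic interval $(s,s']\subseteq(0,t]$ not yet treated for this seed, publish the \emph{counter}
\[
z_{i,s'}-z_{i,s}+\Lap(1/(2\Lambda)).
\]
Let $\tilde z_{i,t}$ be the sum of the at most $\Lambda$ counters in the binary decomposition of $(0,t]$. A closed seed has weight zero, but we keep its noise. Dropping it could bias the sum, because closing times depend on earlier noise.

\begin{algorithm}[h]
\caption{$\A_{\mathsf{Online}}$: Online linear queries}\label{alg:online}
\begin{algorithmic}[1]
\STATE Draw and publish the seeds, and set $u_0\leftarrow0$
\FOR{$t=1,\dots,k$}
\STATE Publish the new counters, and let $\hat a_t\leftarrow\frac1N\sum_{i:\,o_i<t}\tilde z_{i,t}\,q_t(x_i)$
\STATE $b_t\leftarrow q_t(D)+\Lap(\alpha/\Lambda)$
\STATE If $|b_t-\hat a_t|\le3\alpha$, answer $\hat a_t$ and set $c_t\leftarrow0$; otherwise answer $b_t$ and set $c_t\leftarrow\sign(b_t-\hat a_t)$
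\STATE $u_t\leftarrow u_{t-1}+\eta c_tq_t$
\STATE Publicly open each unopened seed $i$ with $u_t(x_i)+\Lap(1/(2\Lambda))\ge\ell_i$
\STATE Publicly close each open seed $i$ with $u_t(x_i)+\Lap(1/(2\Lambda))\ge\ell_i+3$
\ENDFOR
\end{algorithmic}
\end{algorithm}

All Laplace variables are independent. The algorithm takes time $\tO(n|\X|)$ per query.

\begin{theorem}[Online Linear Queries]\label{thm:online}
For fixed sequences of linear queries, $\A_{\mathsf{Online}}$ is $(\eps,\delta)$-data-private and satisfies query-level $(\eps,\delta)$ joint-DP. Its error is at most $4\Lambda^4/(\eps\sqrt n)$.
\end{theorem}

Call round $t$ \emph{hard} if $c_t\ne0$. The main step is to bound both the number of hard rounds and the size of the synopsis.

\begin{lemma}\label{lem:online}
With probability at least $1-\min\{\beta,\delta/2\}$, fewer than $T$ rounds are hard, at most $B^*$ seeds ever open, and all answers have error at most $4\alpha$.
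\end{lemma}

\begin{proof}
We define three good events and then argue deterministically.

\emph{Small noise.} All noise variables in line 4 have magnitude at most $\alpha$, and all those in lines 7 and 8 have magnitude at most $1/2$. This fails with probability $O(kN2^{\ell^*}e^{-\Lambda})$. It already implies that every answer has error at most $4\alpha$.

\emph{Representative seeds.} Let $n_\ell(S)$ count the level-$\ell$ seeds located in $S\subseteq\X$. For $c\in\{-1,0,1\}^k$ with at most $T$ nonzero entries, let
\[
S_{c,\ell}=\Big\{x:\ \max_{t\le k}\ \eta\sum_{s\le t}c_sq_s(x)\ge\ell+\tfrac72\Big\}.
\]
There are at most $(2k+1)^T\le e^{T\Lambda}$ such vectors $c$. Since the queries are fixed, these sets do not depend on the seeds. Apply \eqref{eq:chernoff} with $\kappa=2T\Lambda$, noting that $\E n_{\ell+4}(S)=16\,\E n_\ell(S)$. Except with probability $2\ell^*e^{-T\Lambda}$,
\begin{equation}\label{eq:seeds}
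n_{\ell+4}(S_{c,\ell})\le64\,n_\ell(S_{c,\ell})+65\kappa
\qquad\text{for all such $c$ and all }\ell\le\ell^*-4.
\end{equation}
Also $\E n_{\ell^*}(\{x\})\ge10B^*$. So, except with probability $|\X|e^{-\kappa}$, every $x$ carries more than $B^*$ seeds of level $\ell^*$.

\emph{Accurate counters.} Number the seeds in order of opening, and give each a fresh array of counter noise when it opens. Let $\zeta_{j,t}$ be the sum of the entries of array $j$ in the decomposition of $(0,t]$. The existence and location of the $j$th opened seed are determined before array $j$ or any later array is used. For fixed $t$, the sums $\sum_{j\le b}\zeta_{j,t}q_t(x_j)$ therefore form a martingale in $b$, where missing seeds contribute zero.

We have $\E e^{\lambda\Lap(s)}\le e^{2\lambda^2s^2}$ for $|\lambda s|\le1/2$. Use the maximal inequality for the exponential supermartingale with $\lambda=\pm2\Lambda/\sqrt{B^*}$. Except with probability $2ke^{-\Lambda}$, for all $t$ and all $b\le B^*$,
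\begin{equation}\label{eq:counter}
\frac1N\Big|\sum_{j\le b}\zeta_{j,t}q_t(x_j)\Big|\le\frac{3\sqrt{B^*}}{2N}=\frac{3}{2\sqrt{T\Lambda}}\le\alpha.
\end{equation}

By \eqref{eq:params} and the choice of $\Lambda$, the failure probabilities sum to at most $\min\{\beta,\delta/2\}$. Assume that all three events hold.

Let $H_t$, $B_t$ and $C_t$ be the numbers of hard rounds, openings and closings by the end of round $t$. We prove by induction that
\[
H_t<T,\qquad B_t\le B^*,\qquad \max_xu_t(x)\le\ell^*+\tfrac12.
\]
This holds for $t=0$. If it holds before round $t$, then $H_t\le T$ and $\max_xu_t(x)\le\ell^*+1$, and \eqref{eq:counter} applies to all of $\hat a_1,\dots,\hat a_t$.

\emph{Openings are controlled by closings.} Let $c=(c_1,\dots,c_t,0,\dots,0)$. Every opened seed of level $\ell+4$ lies in $S_{c,\ell}$, and every level-$\ell$ seed in $S_{c,\ell}$ has closed. The first four levels contain $30N$ seeds. Summing \eqref{eq:seeds} and using $65\kappa\ell^*\le N$ gives
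\begin{equation}\label{eq:open}
B_t\le31N+64C_t.
\end{equation}

\emph{Closings increase a potential.} Put $y_s=\frac1N\sum_iz_{i,s}q_s(x_i)$ and $W=\eta\sum_{s\le t}c_sy_s$. Fix an opened seed $i$, and write $o=o_i$, $r=\min\{t,r_i\}$ and $u_s=u_s(x_i)$. Its contribution to $NW$ is
\[
\sum_{s=o+1}^{r}(u_{s-1}-u_o)(u_s-u_{s-1})
=\frac12(u_r-u_o)^2-\frac12\sum_{s=o+1}^r(u_s-u_{s-1})^2.
\]
The subtracted term is at most $\eta^2T/2\le1/128$. The seed did not open before round $o$, so $u_o\le\ell_i+\frac12+\eta$. If it has closed, then $u_r\ge\ell_i+\frac52$, and hence $\frac12(u_r-u_o)^2\ge1$. By \eqref{eq:open},
\[
W\ge\frac{C_t-B_t/128}{N}\ge\frac{C_t}{2N}-1.
\]

\emph{Hard rounds limit the potential.} In a hard round $s$ we have $c_s(b_s-\hat a_s)>3\alpha$. Also $|b_s-q_s(D)|\le\alpha$ and $|\hat a_s-y_s|\le\alpha$. Thus $c_s(q_s(D)-y_s)\ge\alpha$. Summing over $s\le t$,
\[
\eta\alpha H_t+W\le\eta\sum_{s\le t}c_sq_s(D)=\frac1n\sum_{i=1}^nu_t(D_i)\le\ell^*+1.
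\]

The last two displays give $\eta\alpha H_t+C_t/(2N)\le\Lambda/2+2$. Hence $H_t<T$ and $C_t\le N(\Lambda+4)$, and \eqref{eq:open} gives $B_t\le B^*$. Finally, if $u_t(x)>\ell^*+\frac12$, then all level-$\ell^*$ seeds at $x$ have opened. There are more than $B^*$ of them, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Accuracy follows from Lemma~\ref{lem:online}.

\emph{Data privacy.} Consider the billboard together with one extra output per round, equal to $b_t$ in hard rounds and to $\bot$ otherwise. This transcript determines the answers and the scores. Given the history, only the extra outputs have laws that depend on $D$. Apply Lemma~\ref{lem:charge} with $\eps_0=2\Lambda/(n\alpha)$ and $U=T$. By \eqref{eq:params}, $\eps_0^2U\Lambda\le8\Lambda^5/(n\alpha^2)=8\eps^2/\Lambda^3$, as required.

\emph{Joint-DP.} Replace $q_\tau$ by $q'_\tau$, and use primes for the second input. Consider the transcript that starts with the seeds and all noise variables of line 4, and then lists the counters and test outcomes one at a time. A negative test is recorded as $\bot$. The answers to $q_t$ for $t\ne\tau$ are the same function of this transcript under both inputs.

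For a common history we have $c_t=c'_t$ for $t\ne\tau$. Therefore
\[
u_t-u'_t=\gamma\cdot\mathbf 1[t\ge\tau],\qquad\text{where }\gamma=\eta(c_\tau q_\tau-c'_\tau q'_\tau),\quad\|\gamma\|_\infty\le2\eta.
\]
It follows that $z_{i,t}-z'_{i,t}$ is zero if $o_i\ge\tau$, and equals $\gamma(x_i)\mathbf 1[\tau<t\le r_i]$ otherwise. So the value underlying each test or counter changes by at most $2\eta$, and we may take $\eps_0=4\eta\Lambda$. Moreover, for each seed, at most two counters of each dyadic length change at all.

An opened seed thus accounts for at most $2+2\Lambda$ charged steps, and an unopened seed for none. By Lemma~\ref{lem:online} we may take $U=4\Lambda B^*$. Then $\eps_0^2U\Lambda=O(\eta^2T\Lambda^7)=O(\eps^2/\Lambda)$, and Lemma~\ref{lem:charge} applies.
\end{proof}

\section{Lower Bounds for Whole Query Sets}

We now prove Theorem~\ref{thm:inf-lower}. In our instance all analysts ask about the same hidden vector, each through her own noisy features. An accurate answer must correlate with the noise in some of these features. Data privacy limits the total correlation between analysts' answers and their own noise. Analyst privacy limits how much they can rely on each other instead.

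\begin{theorem}[Analyst-Level Joint-DP and Many-to-One Privacy]\label{thm:lower}
There is an absolute constant $m_0$ such that the following holds. Let $m_0\le m\le n$ and $|\X|\ge n^9$, and give each analyst $n$ query slots. Suppose an offline mechanism for $\{\pm1\}$-valued linear queries is $(1,1/n)$-data-private, and answers each query within $\alpha$ with probability at least $19/20$. Suppose also that either
\begin{enumerate}
\item[(a)] it satisfies analyst-level $(1,1/n)$ joint-DP and $m\le n^{1/3}$, or
\item[(b)] it is $(1,1/n)$ many-to-one private.
\end{enumerate}
Then $\alpha\ge m^{1/4}/(1100\sqrt n)$.
\end{theorem}

Additional analysts can be given constant queries. So the cases $m=\lfloor n^{1/3}\rfloor$ and $m=n$ give the bounds $\Omega(n^{-5/12})$ and $\Omega(n^{-1/4})$ for all larger $m$.

We use the following consequence of $(1,1/n)$-indistinguishability of $Y,Y'$. For every function $0\le F\le F_{\max}$,
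\begin{equation}\label{eq:dp}
\E F(Y)\le e\,\E F(Y')+F_{\max}/n.
\end{equation}
We also use that an $a\times b$ standard Gaussian matrix $G$ has $\E\|G\|\le\sqrt a+\sqrt b$ in operator norm \cite{Ver18}. The Gaussian Poincar\'e inequality gives $\mathrm{Var}\|G\|\le1$.

\subsection{The Hard Instance}

Let $d=\lceil431n/\sqrt m\rceil$, $\sigma=1/\sqrt d$ and $J=md$. For large $m_0$ we have $1200d/n\le1/100$, and so $d\le n$ and $J\le n^2$. Assume for contradiction that $\alpha<m^{1/4}/(1100\sqrt n)$. Then $\alpha\le\sigma/50$.

Inside $\X$, fix disjoint \emph{cells} of $n^6$ points, indexed by $(i,s)\in[n]\times[J]$. In each cell mark a uniformly random point $p_{i,s}$. For each $i$ draw $s_i\in[J]$ uniformly, and let $D_i=p_{i,s_i}$. Draw $\mu\sim\mathcal N(0,\sigma^2I_d)$. For every $x\in\X$ draw $g_x,\xi_{x,1},\dots,\xi_{x,m}\sim\mathcal N(0,I_d)$. All these draws are independent. Define
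\[
\phi_{x,j}=g_x+\mu\,\mathbf 1[x\in D]+\xi_{x,j},\qquad q_{j,l}(x)=\sign(\phi_{x,j,l}).
\]
Analyst $j$ asks $q_{j,1},\dots,q_{j,d}$. The common term $g_x$ makes the shifted points hard to locate, even from the queries of all analysts together.

Let $A_j\in\{\pm1\}^d$ be the signs of the answers to analyst $j$, with $\sign(0)=1$. For $j\in S\subseteq[m]$, let $A^S_j$ be these signs when the analysts outside $S$ ask constant queries instead. Thus $A_j=A_j^{[m]}$. Finally, put
\[
\Xi_j=\sum_{i=1}^n\xi_{D_i,j}\sim\mathcal N(0,nI_d),\qquad Z_j=\ip{A_j}{\Xi_j},\qquad \rho=\sqrt{dn}.
\]

\begin{lemma}[Accuracy forces correlation]\label{lem:signal}
For $j\in S\subseteq[m]$, we have $\E\ip{A_j^S}{\sum_{j'\in S}\Xi_{j'}}\ge d^{3/2}/10$.
\end{lemma}

\begin{proof}
Condition on $D$, and let $V=d\mu-\sum_{j'\in S}\Xi_{j'}$. For $x\in D$ and $j'\in S$, we have $\mathrm{Cov}(V_l,\phi_{x,j',l})=d\sigma^2-1=0$. All other covariances between $V$ and the features of analysts in $S$ also vanish. These variables are jointly Gaussian, so $V$ is centered and independent of the input to the mechanism. The expectation in the lemma therefore equals $d\,\E\ip{A_j^S}{\mu}$. It suffices to show that $\E[A^S_{j,l}\mu_l]\ge\sigma/10$ for each $l$.

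Given $\mu$, the value $q_{j,l}(D)$ is an average of $n$ independent signs with mean $2\Phi(\mu_l/\sqrt2)-1$, where $\Phi$ is the normal distribution function. This mean has the sign of $\mu_l$ and magnitude at least $\min\{|\mu_l|,1\}/2$. Let $E$ be the event that the mechanism errs by more than $\alpha$ on this query, or that $q_{j,l}(D)$ is at least $0.03\sigma$ from its conditional mean. By Chebyshev's inequality, $\Pr[E]\le1/20+1200d/n\le0.06$. Outside $E$, we have $A^S_{j,l}=\sign(\mu_l)$ whenever $|\mu_l|\ge\sigma/10$. By Cauchy--Schwarz,
\[
\E[A^S_{j,l}\mu_l]\ge\E|\mu_l|-\frac{2\sigma}{10}-2\,\E[|\mu_l|\mathbf 1_E]
\ge\Big(\sqrt{2/\pi}-0.2-2\sqrt{0.06}\Big)\sigma\ge\frac\sigma{10}.\qedhere
\]
\end{proof}

\subsection{The Cost of Personalization}

The next lemma uses data privacy only.

\begin{lemma}\label{lem:own}
$\frac1m\sum_j\E|Z_j|\le6\rho+8n\sqrt{d/m}$.
\end{lemma}

\begin{proof}
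Let $Z_{ij}=\ip{A_j}{\xi_{D_i,j}}$, so that $Z_j=\sum_iZ_{ij}$. Let $f(z)=\clip_{[-1,1]}(z/\rho)$. As $f$ is $(1/\rho)$-Lipschitz,
\[
|Z_j|\le\rho+Z_jf(Z_j)\le\rho+\sum_iZ_{ij}f(Z_j-Z_{ij})+\frac1\rho\sum_iZ_{ij}^2.
\]
We have $\sum_iZ_{ij}^2\le d\|G_j\|^2$, where $G_j$ is the $n\times d$ Gaussian matrix with rows $\xi_{D_i,j}$. Since $\E\|G_j\|^2\le5n$, the last term has expectation at most $5\rho$.

Let $\xi_x\in\R^J$ be the concatenation of $\xi_{x,1},\dots,\xi_{x,m}$. Let $w_i\in[-1,1]^J$ be the concatenation over $j$ of the vectors $f(Z_j-Z_{ij})A_j$. Then
\[
\sum_j\E|Z_j|\le6m\rho+\sum_i\E|\ip{w_i}{\xi_{D_i}}|.
\]
It remains to bound each term of the last sum by $8\sqrt J$.

Fix $i$ and let $F=|\ip{w_i}{\xi_{p_{i,s_i}}}|$. The vector $w_i$ is a function of the answers and of $(\xi_{D_{i'}})_{i'\ne i}$. We have $F\le\sqrt J\|\xi_{p_{i,s_i}}\|$, and this bound has expectation at most $J$. We modify the experiment twice. Each time, $F$ is computed by the same formula from the new answers.

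\emph{Experiment 1: add decoys.} When forming the queries, add the shift $\mu$ also at the marked points $p_{i,s}$ with $s\ne s_i$. Condition on $\mu$, on $D$ and on all the $\xi$'s. In each affected cell, one uniformly random vector among $n^6$ standard Gaussians $g_x$ is now shifted by $\mu$. The likelihood ratio is the average of $e^{\ip{\mu}{g_x}-\|\mu\|^2/2}$ over the cell, so the $\chi^2$-divergence is $(e^{\|\mu\|^2}-1)/n^6$. Over all affected cells, the total variation distance is at most $Je^{\|\mu\|^2/2}/(2n^3)$. Now $\E e^{\|\mu\|^2/2}=(1-1/d)^{-d/2}\le2$, and $\mu$ is independent of $\xi_{D_i}$. Hence
\[
\E F\le\E_1F+J^2/n^3\le\E_1F+\sqrt J.
\]

\emph{Experiment 2: remove the row.} Keep the queries of Experiment 1, and replace row $i$ of the database by a fixed point of $\X$. Condition on everything except the coins of the mechanism. Data privacy and \eqref{eq:dp} give
\[
\E_1F\le e\,\E_2F+J/n\le e\,\E_2F+\sqrt J.
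\]

In Experiment 2, the input to the mechanism does not depend on $s_i$. Let $G$ be the $J\times J$ Gaussian matrix with rows $\xi_{p_{i,s}}$, $s\in[J]$. Then $s_i$ is independent of $(w_i,G)$, and
\[
\E_2F=\frac1J\,\E\|Gw_i\|_1\le\frac1{\sqrt J}\,\E\big[\|G\|\,\|w_i\|_2\big]\le\E\|G\|\le2\sqrt J.
\]
Altogether $\E F\le(2e+2)\sqrt J\le8\sqrt J$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\subsubsection{Analyst-Level Joint-DP}

Fix $j\ne j'$. Rebuild the queries of analyst $j'$ from independent copies of the vectors $\xi_{x,j'}$, and let $A'_j$ be the resulting signs for analyst $j$. Then $A'_j$ is independent of the original $\Xi_{j'}$, so $\E|\ip{A'_j}{\Xi_{j'}}|\le\rho$. Only the queries of analyst $j'$ have changed. Conditioning on all variables of the two instances and applying \eqref{eq:dp},
\[
\E|\ip{A_j}{\Xi_{j'}}|\le e\rho+\sqrt d\,\E\|\Xi_{j'}\|/n\le4\rho.
\]
Use Lemma~\ref{lem:signal} with $S=[m]$, average over $j$, and apply Lemma~\ref{lem:own}:
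\[
d^{3/2}/10\le6\rho+8n\sqrt{d/m}+4(m-1)\rho.
\]
Thus $d\le80n/\sqrt m+60m\sqrt n$. Since $m\le n^{1/3}$, this gives $d\le140n/\sqrt m$, contradicting the choice of $d$. \qed

\medskip
This argument compares one analyst's answers at a time. Part (a) therefore holds even if the analysts never collude to learn each other's queries.

\subsubsection{Many-to-One Privacy}

The inputs that define $A_j^{\{j\}}$ and $A_j$ differ only in the queries of analysts other than $j$. By Lemma~\ref{lem:signal} with $S=\{j\}$, and by \eqref{eq:dp} applied conditionally on the instance,
\[
d^{3/2}/10\le\E|\ip{A_j^{\{j\}}}{\Xi_j}|\le e\,\E|Z_j|+\sqrt d\,\E\|\Xi_j\|/n\le3\,\E|Z_j|+\rho.
\]
Averaging over $j$ and applying Lemma~\ref{lem:own} gives $d\le190\sqrt n+240n/\sqrt m$. Since $m\le n$, we get $d\le430n/\sqrt m$, again a contradiction. \qed

\subsection{Discussions}

The table compares the dependence on $n$ when the number of analysts is unrestricted. Queries are linear and offline unless stated otherwise. Appendix~\ref{app:baselines} describes the baselines that match our lower bounds.

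\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Setting & Earlier upper bound & This paper & Exponent tight?\\
\hline
Query level, sensitivity $1/n$ & $\tO(n^{-1/10})$ \cite{HRU13} & $\tO(n^{-1/2})$ & yes\\
Query level, online & $\tO(n^{-2/5})$ \cite{HRU13} & $\tO(n^{-1/2})$ & yes\\
Analyst level & $\tO(n^{-1/3})$ \cite{HRU13} & $\Omega(n^{-5/12})$ & open\\
Many-to-one & $\tO(n^{-1/4})$ \cite{DNV12} & $\Omega(n^{-1/4})$ & yes\\
\hline
\end{tabular}
\end{center}

Following \cite{HJL+23}, one can ask when collaboration is better than serving each owner separately. Here the answer depends on what is protected. At the query level, collaboration removes the entire factor $m^{1/4}$. At the analyst level, it saves at most logarithmic factors in the worst case while $m\le n^{1/3}$. Under many-to-one privacy the same is true up to $m=n$, and collaboration starts to help beyond that point.

\section{Conclusion}

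We studied privacy for analysts by treating them as data owners with shared and personalized parameters. Protecting a single query is compatible with error $\tO(n^{-1/2})$, both for low-sensitivity queries and for online linear queries. Protecting whole query sets costs a polynomial factor, and the error of \cite{DNV12} is optimal for their definition up to logarithmic factors.

We have not determined the analyst-level exponent for many analysts, which lies between $1/3$ and $5/12$. Our online guarantees do not cover queries chosen adaptively from earlier answers, or queries that are both online and non-linear.

\begin{thebibliography}{99}
\small
\bibitem{ABS+24} M. Aliakbarpour, K. Bairaktari, A. Smith, M. Swanberg, J. Ullman. Privacy in metalearning and multitask learning: Modeling and separations. Preprint, 2024.
\bibitem{BUV14} M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
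\bibitem{CSS11} T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
\bibitem{CL23} E. Cohen, X. Lyu. The target-charging technique for privacy analysis across interactive computations. NeurIPS 2023.
\bibitem{DN03} I. Dinur, K. Nissim. Revealing information while preserving privacy. PODS 2003.
\bibitem{DNPR10} C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.
\bibitem{DNV12} C. Dwork, M. Naor, S. Vadhan. The privacy of the analyst and the power of the state. FOCS 2012.
\bibitem{DRV10} C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS 2010.
\bibitem{DSS+15} C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
\bibitem{GRU12} A. Gupta, A. Roth, J. Ullman. Iterative constructions and private data release. TCC 2012.
\bibitem{HR10} M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
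\bibitem{HHR+14} J. Hsu, Z. Huang, A. Roth, T. Roughgarden, Z. S. Wu. Private matchings and allocations. STOC 2014.
\bibitem{HRU13} J. Hsu, A. Roth, J. Ullman. Differential privacy for the analyst via private equilibrium computation. STOC 2013.
\bibitem{HJL+23} Y. Huang, H. Jiang, D. Liu, M. Mahdian, J. Mao, V. Mirrokni. Learning across data owners with joint differential privacy. arXiv:2305.15723, 2023.
\bibitem{JRS+21} P. Jain, J. Rush, A. Smith, S. Song, A. Thakurta. Differentially private model personalization. NeurIPS 2021.
\bibitem{KLN+08} S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? FOCS 2008.
\bibitem{KPRU14} M. Kearns, M. Pai, A. Roth, J. Ullman. Mechanism design in large games: Incentives and privacy. ITCS 2014.
\bibitem{LT25} X. Lyu, K. Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. STOC 2025.
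\bibitem{MT07} F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
\bibitem{RR10} A. Roth, T. Roughgarden. Interactive privacy via the median mechanism. STOC 2010.
\bibitem{Ver18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix

\section{Comparisons to Baselines}\label{app:baselines}

\subsection{Analysts Served Individually}
Private multiplicative weights answers $k$ linear queries with $(\eps,\delta)$ data privacy and error $\tO(1/\sqrt{\eps n})$ \cite{HR10,GRU12}. Run an independent copy for each analyst, with privacy parameters $\eps/\sqrt{8m\ln(2/\delta)}$ and $\delta/(2m)$ and failure probability $\beta/m$. By advanced composition \cite{DRV10}, the result is $(\eps,\delta)$-data-private. Its error is $\tO(m^{1/4}/\sqrt{\eps n})$. No analyst's answers depend on another's queries, so analyst-level joint-DP and many-to-one privacy hold with parameters $(0,0)$.

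\subsection{Collaboration with Many-to-One Privacy}
For constant $\eps$, the mechanism of \cite{DNV12} is $(\eps,\delta)$-data-private and $(\eps,\delta)$ many-to-one private, with error $\tO(n^{-1/4})$ for linear queries. It answers all queries with one copy of private multiplicative weights, and passes each analyst's answers through a second copy that hides the errors of the first. The better of the two baselines has error $\tO(\min\{m,n\}^{1/4}/\sqrt n)$, which matches Theorem~\ref{thm:lower}(b).

\section{Proof of Lemma~\ref{lem:charge}}\label{app:charge}

Let $\lambda=2\Lambda/\eps\ge1$ and $\kappa=40\lambda^2\eps_0^2$. The hypotheses give $\kappa\le\Lambda/U\le1$, and so $\lambda\eps_0\le1/5$.

Fix a history for which the two conditional laws $P,P'$ differ. Let $y=dP'/dP-1$, and let $p$ be the $P$-probability of an output other than $\bot$. Then $|y|\le2\eps_0$ and $\E_Py=0$. Since $\bot$ is a single outcome, its contribution to $\E_P|y|$ is at most that of all other outcomes together. Thus $\E_P|y|\le4\eps_0p$ and $\E_Py^2\le8\eps_0^2p$.

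The privacy loss of the step is $L=-\ln(1+y)$. By Taylor's theorem, $e^{\lambda L}=(1+y)^{-\lambda}\le1-\lambda y+2\lambda^2y^2$. If $I$ indicates that the step is charged, then
\[
\E_Pe^{\lambda L-\kappa I}\le1+16\lambda^2\eps_0^2p-(1-e^{-\kappa})e^{-1/5}p\le1,
\]
using $1-e^{-\kappa}\ge\kappa/2$ and $e^{-1/5}\ge4/5$. When the two laws coincide, $L=I=0$ and the same inequality holds.

Therefore $\exp(\lambda\sum L-\kappa\sum I)$ is a supermartingale. By Markov's inequality,
\[
\Pr\Big[\sum L>\eps\ \text{ and }\ \sum I\le U\Big]\le e^{-\lambda\eps+\kappa U}\le e^{-\Lambda}\le\delta/2.
\]
So the total privacy loss exceeds $\eps$ with probability at most $\delta$. This gives one direction of indistinguishability, and the other follows by exchanging the inputs. \qed

\end{document}
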